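# Multiscale entropic regularization for MTS on product spaces with local costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study metrical task systems whose states are the labelings of a connected $n$-vertex graph by $q$ labels, under the Hamming distance. Each cost function is a sum of nonnegative terms that read sets of vertices of diameter at most two. Let $D$ be the local density of the graph, which equals its bandwidth up to $\mathrm{poly}(\log n)$ factors.

We give a randomized, computationally inefficient algorithm that is $(1+\varepsilon)$-competitive for service costs and $O(D(\log n)^2\log(nq/\varepsilon))$-competitive for movement costs. The dependence on $D$ is nearly optimal on every graph: for each $\eta>0$, the competitive ratio is $\Omega_\eta(D^{1-\eta})$ once $q\ge D^{C(\eta)}$. For every sufficiently large fixed $q$, we show that the ratio is polylogarithmic exactly when the bandwidth is.

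## 1 Introduction

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices, and let $\Sigma$ be an alphabet of size $q\ge2$. We consider the Metrical Task Systems (MTS) problem [BLS92] on $X=\Sigma^V$ with the Hamming distance $d$. An online algorithm starts at a labeling $x_0$. At time $t$ it sees a function $c_t:X\to\mathbb R_+$ and chooses $x_t\in X$. It pays
$$
\mathsf{serv}:=\sum_t c_t(x_t)\qquad\text{and}\qquad \mathsf{move}:=\sum_t d(x_{t-1},x_t).
$$
Write $\mathsf{cost}^*$ for the offline minimum of $\mathsf{serv}+\mathsf{move}$. A randomized algorithm is *$\alpha$-competitive* if $\mathbb E[\mathsf{serv}+\mathsf{move}]-\alpha\cdot\mathsf{cost}^*$ is bounded above over all cost sequences fixed in advance. It is *$\alpha$-competitive for service costs*, or *for movement costs*, if this holds with $\mathsf{serv}$ alone, or $\mathsf{move}$ alone, inside the expectation.

Call a cost function *local* if it is given as a sum of nonnegative terms, each depending only on the labels of some vertices at pairwise distance at most two in $G$. This includes pairwise graphical models, as well as terms that inspect a vertex and all its neighbors. Let $R(G,q)$ be the optimal competitive ratio for local costs. Let $R_{\mathrm{edge}}(G,q)\le R(G,q)$ be the optimal ratio when every term reads one vertex or one edge.

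For arbitrary costs, every metric space has ratio $\Omega(\log|X|)$ [BCR23] and $O((\log |X|)^2)$ [BCLL19, CL19, EL21]. On $\Sigma^V$, multi-embeddings [BM04, Bar21] improve the upper bound to $O(n\log q\log n)$, so the ratio is roughly linear in $n$. At the other extreme, if every term reads a single vertex, the coordinates decouple and the ratio is $O(\log q)$.

**Avoiding the information depth.** Ebrahimnejad and Lee [EL21] solve MTS by mirror descent, using a multiscale entropy on a DAG whose sinks are the states. Their bound is a Lipschitz constant times a depth. Each path through the DAG names a complete state, so their information depth is at least $\log|X|=n\log q$.

With local costs, a hierarchy can do something else. Once the labels on a separator are chosen, the remaining pieces do not interact, and each can have its own hierarchy. We ask what multiscale entropic regularization achieves in this form, and whether any algorithm can do substantially better.

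The Lipschitz analysis in [EL21] suggests an answer. At scale $r$, it multiplies a cutting probability of about $1/r$ by an arc length of about $r$. If the hierarchy is placed on the coordinates, then revising a decision at scale $r$ may relabel a whole ball of $G$, and the arc length becomes the volume of that ball. This leads to the *local density*
$$
D:=\max\left\{|B(v,r)|/r \;:\; v\in V,\ r=1,2,\ldots\right\},
$$
where $B(v,r)$ is the closed ball in $G$. We show that for every graph and every $\eta>0$,
$$
c(\eta)\,D^{1-\eta}\;\le\; R(G,q)\;\le\; O\!\left(D(\log n)^2\log(nq)\right),\tag{1.1}
$$
where the lower bound requires $q\ge D^{C(\eta)}$. On graphs of bounded degree the same holds for $R_{\mathrm{edge}}$, with constants depending on the degree. We also show that $R_{\mathrm{edge}}(G,q)\ge\Omega(D^{1/4})$ on every graph once $q$ exceeds an absolute constant.

The *bandwidth* $\mathrm{bw}(G)$ is the minimum of $\max_{uv\in E}|f(u)-f(v)|$ over bijections $f:V\to[n]$. Counting gives $D\le3\,\mathrm{bw}(G)$, and Feige [Fei00] proved that $\mathrm{bw}(G)\le D(\log n)^{O(1)}$. So bandwidth governs the online problem, whereas the usual parameter for minimizing a single cost function is treewidth.

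For example, take $q$ to be a sufficiently large polynomial in $n$. On the square grid, the ratio lies between $\Omega(n^{1/2-\eta})$ and $O(n^{1/2}(\log n)^3)$. On the complete binary tree it is $\Omega(n^{1-\eta})$, nearly as large as for arbitrary costs.

Our results have three limitations. The algorithm is explicit but not efficient. Its service ratio is $1+\varepsilon$, while [EL21] achieves exactly $1$. Finally, for fixed alphabets, or for edge costs with unbounded degrees, we only place the exponent of $D$ between $1/4$ and $1$.

**Earlier work.** Gupta, Talwar, and Wieder [GTW14] obtain polylogarithmic ratios on another exponentially large state space, the bases of a matroid. Multistage paths have been studied offline [FNSZ20]. Generalized $k$-server on uniform metrics is an MTS on a Hamming space with nonlocal costs (see [Hwa26]). Costs coupled along a graph appear in [LGQKW22], under convexity assumptions. We know of no earlier characterization of the ratio in terms of the graph for general local costs.

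Several ingredients are borrowed.

- Conditioning on separators is the idea behind nested dissection [Geo73] and AND/OR search [DM07]. Kumabe and Yoshida [KY23] use recursive random pivots to stabilize shortest paths.
- Combining online algorithms by exponential weights is due to Blum and Burch [BB00]. Mikkelsen [Mik16] uses it to remove advice, and our prior on advice follows the tracking of shifting experts [HW98].
- The lower bounds use concatenated Reed–Solomon codes [For66]. Related recursive encodings occur in the sum-check protocol [LFKN92] and in broadcasting on trees [MP03].

## 2 The multiscale entropy of a dissection

**Dissections.** A *dissection* of $G$ is a rooted tree whose nodes carry nonempty sets $S\subseteq V$ and *separators* $Z_S\subseteq S$, such that:

1. The root carries $V$.
2. The children of $S$ partition $S\setminus Z_S$.
3. Distinct children of $S$ are at distance greater than two in $G$.

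Separators may be empty, and $Z_S=S$ at a leaf. Each vertex $u$ lies in the separator of exactly one node, which we denote by $S_u$. The *height* of a node is the largest number of nodes on a downward path starting there. The *depth* of the dissection is the height of its root.

### 2.1 Mirror descent dynamics

Each node $S$ will run entropic mirror descent on a set of experts. Its entropy has weight $T=|S|/\kappa$, for a global parameter $\kappa>0$. Thus $|S|$ takes the place of the arc length in [EL21].

Let $\pi_0$ be a probability measure on the experts. Let $\ell_1,\ell_2,\ldots$ be nonnegative loss functions on them, each taking finitely many values. Define $\pi_t$ as the minimizer of
$$
\int\ell_t\,d\pi+T\cdot\mathrm{KL}(\pi\,\|\,\pi_{t-1}),
$$
and let $g_t$ be the minimum value. Explicitly,
$$
g_t=-T\log\int e^{-\ell_t/T}\,d\pi_{t-1}\ge0,\qquad \frac{d\pi_t}{d\pi_{t-1}}=e^{(g_t-\ell_t)/T}.\tag{2.1}
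$$
The following standard facts need no upper bound on the losses.

**Lemma 2.1.** *The dynamics (2.1) satisfy:*

*(a)* $\int\ell_t\,d\pi_t\le g_t$.

*(b)* $\|\pi_t-\pi_{t-1}\|_{\mathrm{TV}}\le g_t/T$.

*(c) If every expert in a set $A$ has total loss at most $\ell$ through time $t_1$, then* $\sum_{t\le t_1}g_t\le\ell+T\log(1/\pi_0(A))$.

*Proof.* Part (a) holds because relative entropy is nonnegative. By (2.1) we have $\pi_{t-1}\ge e^{-g_t/T}\pi_t$, so the total variation distance is at most $1-e^{-g_t/T}\le g_t/T$. For (c), telescoping gives
$$
\sum_{t\le t_1}g_t=-T\log\int e^{-(\ell_1+\cdots+\ell_{t_1})/T}\,d\pi_0,
$$
and we restrict the integral to $A$. ∎

### 2.2 Compatibility with the graph

Say that a random dissection is *$L$-Lipschitz* if $\mathbb E|S_u|\le L$ for every $u\in V$. The upper bound in (1.1) combines the next two theorems. Their proofs are in Sections 4 and 3, respectively.

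**Theorem 2.2.** *Suppose $G$ has an $L$-Lipschitz random dissection whose depth is always at most $\Delta_0$. For every $\varepsilon\in(0,1]$, there is a randomized online algorithm for local costs with*
$$
\mathbb E[\mathsf{serv}]\le(1+\varepsilon)\,\mathsf{cost}^*,\qquad
\mathbb E[\mathsf{move}]\le O\!\left(L\,\Delta_0\log\frac{nq\Delta_0}{\varepsilon}\right)\mathsf{cost}^*.
$$

**Theorem 2.3.** *Every connected graph has an $O(D\log n)$-Lipschitz random dissection of depth $O(\log n)$.*

The lower bounds are proved in Section 5.

**Theorem 2.4.** *For every $\eta\in(0,1)$, there are $c,C>0$ such that every connected graph $G$ satisfies:*

*(a) If $q\ge D^C$, then $R(G,q)\ge cD^{1-\eta}$.*

*(b) If $G$ has maximum degree $\Delta$ and $q\ge D^{C\Delta}$, then $R_{\mathrm{edge}}(G,q)\ge cD^{1-\eta}/\Delta$.*

**Theorem 2.5.** *There are absolute constants $c,q_0>0$ such that $R_{\mathrm{edge}}(G,q)\ge cD^{1/4}$ for every connected graph $G$ and every $q\ge q_0$.*

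Theorems 2.2, 2.3 and 2.5, together with Feige's theorem, give a dichotomy.

**Corollary 2.6.** *Fix $q\ge q_0$. A family of connected graphs satisfies $R(G,q)\le(\log n)^{O(1)}$ if and only if it satisfies $\mathrm{bw}(G)\le(\log n)^{O(1)}$. The same is true of $R_{\mathrm{edge}}$.*

## 3 Construction of a compatible dissection

We use the random partitions of [CKR01], with the following padding estimate.

**Theorem 3.1** ([MN07, Lemma 3.1]). *For every finite metric space and every $r>0$, there is a random partition $P$ into sets of diameter at most $r$ such that, for all points $u$ and all $0<s\le r/8$,*
$$
\mathbb P\left[B(u,s)\subseteq P(u)\right]\ge\left(\frac{|B(u,r/8)|}{|B(u,r)|}\right)^{16s/r}.
$$
*Here $P(u)$ is the part containing $u$.*

*Proof of Theorem 2.3.* Let $J\ge2$ be minimal with $8^J\ge n$. For $2\le j<J$, draw a partition $P_j$ of $V$ from Theorem 3.1 with $r=8^j$. Say that $u$ is *cut at scale $j$* if $B(u,2)\not\subseteq P_j(u)$. Since $1-e^{-x}\le x$,
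$$
\mathbb P[u\text{ is cut at scale }j]\le\frac{32}{8^j}\log\frac{|B(u,8^j)|}{|B(u,8^{j-1})|}.\tag{3.1}
$$

Place $V$ at level $J$. For a node $S$ at level $j+1\ge3$, let $Z_S$ consist of its vertices that are cut at scale $j$. Its children are the nonempty intersections of $S\setminus Z_S$ with the parts of $P_j$, and they lie at level $j$. Their vertices are uncut, so distinct children are at distance greater than two. At level $2$, put $Z_S:=S$. This is a dissection of depth less than $J$.

A node at level $j$ has diameter at most $8^j$ in $G$, and hence at most $D8^j$ vertices. If $S_u$ is at level $j+1\ge3$, then $u$ is cut at scale $j$. Therefore (3.1) gives
$$
\mathbb E|S_u|\le64D+256D\sum_{j=2}^{J-1}\log\frac{|B(u,8^j)|}{|B(u,8^{j-1})|}\le64D+256D\log n.\qquad∎
$$

## 4 Algorithm and competitive analysis

A separator can be large, so we cannot afford to describe its whole labeling each time the optimum changes it. Our experts describe only the changes. The times of these changes can also be expensive to describe, since there may be arbitrarily many requests. Each expert therefore measures time by the cost it has incurred, and discards its recent history when it revises its labels.

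Fix a dissection and parameters $\kappa>0$ and $\delta\in(0,1]$. Identify $\Sigma$ with $\mathbb Z_q$, and set
$$
\Lambda:=3+\log(4nq/\delta).
$$
A *strategy* on $S$ is a deterministic rule that maps each list $c_1,\ldots,c_t$ of local costs on $\Sigma^S$ to a distribution $\mu_t$ on $\Sigma^S$ and a *charge* $g_t\ge0$. The initial distribution $\mu_0$ is the point mass at $x_0|_S$.

Write $\mathbb W$ for the transportation distance induced by the Hamming metric. For a sequence $y=(y_0,\ldots,y_{t_1})$ of labelings, let $\mathrm{ch}_u(y)$ count the steps at which the label of $u$ changes.

**Proposition 4.1.** *Every node $S$ of height $a$ has a strategy such that, on every input,*
$$
\langle c_t,\mu_t\rangle\le g_t,\qquad \mathbb W(\mu_{t-1},\mu_t)\le(a+1)\kappa\,g_t,\tag{4.1}
$$
*and, for every sequence $y_0,\ldots,y_{t_1}\in\Sigma^S$ with $y_0=x_0|_S$,*
$$
\sum_{t\le t_1}g_t\le(1+\delta)^a\left(\sum_{t\le t_1}c_t(y_t)+\frac{\Lambda}{\kappa}\sum_{u\in S}|S_u|\,\mathrm{ch}_u(y)\right).\tag{4.2}
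$$

*Proof of Theorem 2.2.* Take $\delta:=\varepsilon/(2\Delta_0)$ and $\kappa:=L\Lambda$. Sample the dissection and run the strategy at its root. Choose $x_t$ given $x_{t-1}$ according to an optimal coupling of $\mu_{t-1}$ and $\mu_t$.

Apply (4.2) to an optimal offline sequence, which does not depend on the dissection. Since $\mathbb E|S_u|\le L$ and $(1+\delta)^{\Delta_0}\le1+\varepsilon$, we get $\mathbb E\sum_tg_t\le(1+\varepsilon)\,\mathsf{cost}^*$. Both claims now follow from (4.1). ∎

We prove Proposition 4.1 by induction on the height. Fix $S$, write $Z:=Z_S$ and $T:=|S|/\kappa$, and assume that its children have strategies as in the proposition. The argument also covers leaves, for which all sums over children are empty.

### 4.1 The strategy at a node

Let $c$ be a local cost on $\Sigma^S$, and let $\sigma\in\Sigma^Z$. No term of $c$ meets two children of $S$. Fixing the labels on $Z$ to $\sigma$ therefore turns $c$ into
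$$
c^\sigma_\emptyset+\sum_{S'\text{ child of }S}c^\sigma_{S'},\tag{4.3}
$$
where $c^\sigma_\emptyset\ge0$ is a constant and $c^\sigma_{S'}$ is a local cost on $\Sigma^{S'}$.

A *history* is a finite list of entries $(c,\sigma)$. Through (4.3), it gives an input to the strategy of each child. The *charge of an entry* is $c^\sigma_\emptyset$ plus the charges that the children report on reaching that entry. Let $\Gamma(H)$ be the total charge of a history $H$. We write concatenation as juxtaposition.

**The experts.** An expert is an infinite string over the finite alphabet $\{\star\}\cup\Sigma^Z$. It maintains a labeling $\sigma\in\Sigma^Z$, a *committed* history $H$, and a *pending* history $H'$. Initially $\sigma=x_0|_Z$ and both histories are empty.

On request $c_t$, the expert checks whether
$$
\Gamma\big(HH'(c_t,\sigma)\big)-\Gamma(H)\le T.\tag{4.4}
$$
If so, it appends $(c_t,\sigma)$ to $H'$. If not, it reads its next symbol and acts as follows.

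- On $\star$, it *confirms*: it replaces $H$ by $HH'(c_t,\sigma)$ and empties $H'$.
- On $z\in\Sigma^Z$, it *revises*: it discards $H'$, replaces $\sigma$ by $\sigma+z$, and then appends $(c_t,\sigma)$ to $H$.

In every case, $HH'$ now ends with $(c_t,\sigma)$. The distribution $\mu_t^e$ of the expert $e$ puts the labels $\sigma$ on $Z$. On the children, it is the product of their distributions after input $HH'$. The loss $\ell_t(e)$ is the charge of the last entry of $HH'$, plus a fee of $T$ if the expert has just revised.

**The prior.** Under $\pi_0$ the symbols are independent, with
$$
\mathbb P[\star]=e^{-\delta},\qquad \mathbb P[z]=(1-e^{-\delta})\prod_{u\in Z}p(z_u).
$$
Here $p(0)=n/(n+1)$, and the remaining mass of $p$ is uniform on $\Sigma\setminus\{0\}$. Let $|z|$ be the number of nonzero coordinates of $z$. Since $1-e^{-\delta}\ge\delta/2$ and $p(0)^n\ge1/e$,
$$
\log(1/\mathbb P[z])\le\log(2/\delta)+1+|z|\log(2nq).\tag{4.5}
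$$

The strategy at $S$ defines $\pi_t$ and $g_t$ by (2.1), and outputs
$$
\mu_t:=\int\mu_t^e\,d\pi_t(e).
$$
An expert reads at most $t$ symbols by time $t$, so these integrals are finite sums.

### 4.2 Bounding the service and movement costs

*Proof of (4.1).* By (4.3) and induction, $\langle c_t,\mu_t^e\rangle\le\ell_t(e)$ for every expert. Lemma 2.1(a) then gives $\langle c_t,\mu_t\rangle\le g_t$.

We next claim that
$$
\mathbb W(\mu_{t-1}^e,\mu_t^e)\le a\kappa\,\ell_t(e).\tag{4.6}
$$
If $e$ does not revise, then $\sigma$ is unchanged and $HH'$ grows by one entry. The children have height at most $a-1$, so coupling each of them separately proves (4.6). If $e$ revises, the left side is at most $|S|=\kappa T\le\kappa\,\ell_t(e)$.

To move from $\mu_{t-1}$ to $\mu_t$, first change the mixing measure and then move each expert. By (4.6) and Lemma 2.1(a,b),
$$
\mathbb W(\mu_{t-1},\mu_t)\le|S|\cdot\|\pi_t-\pi_{t-1}\|_{\mathrm{TV}}+a\kappa\int\ell_t\,d\pi_t\le(a+1)\kappa\,g_t.\qquad∎
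$$

### 4.3 Bounding the total charge

*Proof of (4.2).* Fix $y$, and put $M:=\sum_{u\in Z}\mathrm{ch}_u(y)$. We choose the symbols of one expert as it reads them.

Suppose it reads at time $t$, and let $t'$ be its previous reading time, or $0$ if there was none. We maintain that $\sigma=y_{t'}|_Z$ just after time $t'$. Call the interval $(t',t]$ *clean* if $y_s|_Z=\sigma$ for every $s$ in it, and *dirty* otherwise. Supply $\star$ if it is clean, and $z:=y_t|_Z-\sigma$ if it is dirty. (This $z$ may be zero.) The interval from the last reading time to $t_1$ is classified in the same way.

Each dirty interval contains a change of $y|_Z$, so there are at most $M$ of them. The supplied vectors also satisfy $\sum|z|\le M$.

Let $H^*$ be the final committed history, followed by the final pending history if the last interval is clean. By construction, the entries of $H^*$ are $(c_s,y_s|_Z)$, for $s$ in an increasing subsequence of $1,\ldots,t_1$. Apply (4.2) at each child, comparing with $y_0$ followed by this subsequence of $y$. Passing to a subsequence does not increase any $\mathrm{ch}_u$, and costs are nonnegative. Hence
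$$
\Gamma(H^*)\le(1+\delta)^{a-1}\left(\sum_{t\le t_1}c_t(y_t)+\frac\Lambda\kappa\sum_{u\in S\setminus Z}|S_u|\,\mathrm{ch}_u(y)\right).\tag{4.7}
$$

An entry that survives in $H^*$ has the same predecessors as when it was appended, and therefore the same charge. All other losses occur in dirty intervals. Each such interval contributes at most $T$ in pending charges, by (4.4), and at most one fee. The total loss of the expert is thus at most
$$
\Gamma(H^*)+2TM.
$$

Each confirmation increases $\Gamma(H)$ by more than $T$, so there are at most $\Gamma(H^*)/T$ confirmations. Let $A$ be the set of strings that begin with the supplied symbols. They all behave identically through time $t_1$, and (4.5) gives
$$
\log\frac1{\pi_0(A)}\le\frac{\delta\,\Gamma(H^*)}{T}+M\left(1+\log\frac{4nq}{\delta}\right).
$$
By Lemma 2.1(c),
$$
\sum_{t\le t_1}g_t\le(1+\delta)\,\Gamma(H^*)+\Lambda TM.
$$
Since $T=|S_u|/\kappa$ for all $u\in Z$, substituting (4.7) proves (4.2). ∎

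## 5 Lower bounds

Each request in this section is a satisfiable list of constraints, with a cost of $2n$ for every violated constraint. We may assume that the online algorithm satisfies every request. Indeed, replacing a violating state by a satisfying one saves at least $2n$ in service and adds at most $2n$ in movement.

The input will be a long sequence of independent random phases. Suppose that every algorithm pays at least $A$ per phase in expectation, up to one additive constant overall, and that an offline solution pays at most $B$ per phase. Letting the number of phases grow shows that the competitive ratio is at least $A/B$.

### 5.1 A tree of codes

We first build a constraint system that reveals many random symbols, one at a time. Each revelation forces the online algorithm to change many variables. The offline solution stores an encoding of all the symbols in advance, and changes few variables to expose the next one.

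Let $m\ge4$ be a power of two, let $b:=m/2$, and let $\mathbb F$ be the field of order $m$. Let $\mathcal C\subseteq\mathbb F^m$ consist of the evaluation vectors of polynomials of degree less than $b$. Distinct words of $\mathcal C$ differ in more than $b$ coordinates, and every vector in $\mathbb F^b$ is the prefix of exactly one word.

Take a complete $m$-ary tree with leaves at level $0$ and root at level $h\ge1$. It has $k:=m^h$ leaves and $K\le2k$ nodes. Each node $I$ has a variable $a_I\in\mathcal C$. Given $s=(s_1,\ldots,s_h)\in[b]^h$, the *output* of a node $I$ at level $i$ is the coordinate $a_I[s_i]$, where $s_0:=1$. For $\xi\in\mathbb F$, the system $\Psi(s,\xi)$ consists of $K$ constraints:

- If $J$ is the $j$th child of $I$, then the output of $J$ equals $a_I[j]$.
- The output of the root equals $\xi$.

A *phase* presents the systems $\Psi(s,\xi_s)$ for all $s\in[b]^h$ in lexicographic order, so that $s_h$ varies fastest. The symbols $\xi_s$ are independent and uniform.

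**Lemma 5.1.** *The systems of a phase have solutions in which every leaf variable stays constant, and every variable at level $i\ge1$ depends only on $(s_1,\ldots,s_{i-1})$. These solutions make at most $2k$ variable changes, including those at the start of the phase.*

*Proof.* Working downward, we assign to each node $I$ at level $i$ a target function $o_I:[b]^i\to\mathbb F$. At the root, $o_I(s):=\xi_s$. For $i\ge1$ and $w\in[b]^{i-1}$, let $a_I(w)$ be the codeword with prefix $o_I(w,1),\ldots,o_I(w,b)$. For the $j$th child $J$ of $I$, set $o_J(w):=a_I(w)[j]$. At a leaf the target is a single symbol, and we use the constant codeword with that value.

At step $s$, give each internal node $I$ at level $i$ the value $a_I(s_1,\ldots,s_{i-1})$. Every node then outputs its target, so all constraints hold. The number of changes is at most
$$
k+\sum_{i=1}^hm^{h-i}b^{i-1}\le k+2k/m\le2k.\qquad∎
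$$

Call a step *hard* if $s_h\ge2$. A phase has at least $b^h/2$ hard steps.

**Lemma 5.2.** *Consider a hard step $s$. Let $a$ solve the preceding system, and suppose $a$ is independent of $\xi_s$. With probability at least $3/4$, every solution of $\Psi(s,\xi_s)$ differs from $a$ at $b^h$ or more leaves.*

*Proof.* With probability $1-1/m\ge3/4$, coordinate $s_h$ of the root word in $a$ differs from $\xi_s$. In that case every solution $a'$ of the new system differs from $a$ at the root.

The two systems have the same $s_1,\ldots,s_{h-1}$, and hence the same parent–child constraints. If $a_I\ne a_I'$ at an internal node, then these words differ in at least $b$ coordinates. The corresponding children have different outputs, and therefore different words. The claim follows by descending through the $h$ levels. ∎

These lemmas already give a hard instance with a fixed alphabet. Let $G$ be the $m$-ary tree itself, with $\Sigma=\mathcal C$. The algorithm pays at least $\frac38b^{2h}=\frac38k^24^{-h}$ per phase in expectation, and the offline solution pays at most $2k$. Thus
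$$
R_{\mathrm{edge}}(G,m^{m/2})\ge\Omega\!\left(n^{1-2/\log_2m}\right).
$$

### 5.2 Placing the codes in a dense ball

In a general graph, we replicate each leaf variable over many vertices. The internal variables, which the offline solution changes more often, are stored along short paths.

**Lemma 5.3.** *Let $\mathcal T$ be a rooted tree on $N$ of the vertices in $V$. Suppose each vertex has at most $f-1$ children, and each path from the root has at most $\rho$ vertices. Assume that*
$$
k=m^h\le N/\rho\qquad\text{and}\qquad q\ge(mk)^{bf}.
$$
*Then costs whose terms read single vertices and edges of $\mathcal T$ force a competitive ratio of at least $k/(8f4^h)$.*

*Proof.* The depth-first tour of $\mathcal T$ has $2N-1$ entries, and each vertex occurs in it at most $f$ times. Put $W:=\lceil N/k\rceil$, so that $kW\le2N-1$. Split the first $kW$ entries into consecutive blocks of length $W$, and assign them to the leaves of the code tree from left to right.

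For a node $I$ of the code tree, the blocks below $I$ form a segment of the tour. Let $V_I$ be the vertex set of this segment, and let $p_I$ be its first vertex. Then $V_I$ is connected in $\mathcal T$, and each vertex lies in at most $f$ of the sets $V_I$ at any one level.

For a leaf, put $U_I:=V_I$. For an internal node, let $U_I$ be the smallest subtree of $\mathcal T$ that contains $p_J$ for all children $J$ of $I$. It lies inside $V_I$. It also lies inside a union of $m$ root paths, so $|U_I|\le m\rho$. In both cases $p_I\in U_I$.

Give every vertex of $U_I$ a register for $a_I$. Each vertex has at most $f(h+1)$ registers, and hence at most $m^{bf(h+1)}=(mk)^{bf}$ possible contents. At each vertex, fix a surjection from $\Sigma$ onto these contents.

To request a system, we require that the copies of $a_I$ agree along every edge of $U_I$. We check the constraint between $I$ and its child $J$ at the vertex $p_J\in U_I\cap U_J$. We check the root constraint at any one copy of the root variable. Every labeling that satisfies this request encodes a solution of the system.

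Offline, use Lemma 5.1. The first step of a phase costs at most $N$. The other steps together cost at most
$$
\sum_{i=1}^hm^{h-i}\,b^{i-1}\,m\rho\le2k\rho\le2N.
$$
Online, changing $b^h$ leaf variables relabels at least $b^hW/f$ vertices. By Lemma 5.2, the expected cost of a phase is at least
$$
\frac{b^h}{2}\cdot\frac34\cdot\frac{b^hW}{f}\ge\frac{3kN}{8f4^h}.
$$
Dividing by $3N$ proves the lemma. ∎

*Proof of Theorem 2.4.* Fix a power of two $m\ge4$ with $2/\log_2m\le\eta/2$. Then $k/4^h\ge k^{1-\eta/2}$. Choose a ball $B(v,r)$ with $N=Dr$ vertices, and take its breadth-first tree from $v$.

For (b), use this tree in Lemma 5.3, with $f=\Delta+1$ and $\rho=2r$. Let $k$ be the largest power of $m$ that is at most $D/2$. If $D/2<m$, the claim holds for small enough $c$, since every competitive ratio is at least $1$. Otherwise $m\le k\le D$, so $q\ge D^{m(\Delta+1)}$ suffices. Since $k\ge D/(2m)$, the lemma gives (b).

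For (a), we first reduce the degrees. List the children of each vertex $u$ as $u_1,u_2,\ldots$, in nonincreasing order of subtree size. Keep the edge $uu_1$, and for $i\ge2$ make $u_i$ a child of $u_{\lfloor i/2\rfloor}$. In the new tree, each vertex has at most three children. Each edge joins vertices at distance at most two in $G$, so terms on these edges are local.

The new path from $u$ to $u_i$ has $1+\lfloor\log_2i\rfloor$ edges. The original subtree of $u_i$ is smaller than that of $u$ by a factor of at least $i$. Summing along a root path shows that the new root paths have at most
$$
1+r+\log_2N\le r(2+\log_2D)=:\rho
$$
vertices.

Apply Lemma 5.3 with $f=4$, taking for $k$ the largest power of $m$ that is at most $N/\rho=D/(2+\log_2D)$. As before, bounded values of $D$ are absorbed into $c$, so we may assume $k\ge m$. Then $q\ge D^{4m}$ suffices, and
$$
R(G,q)\ge\frac1{32}\left(\frac{D}{m(2+\log_2D)}\right)^{1-\eta/2}\ge c\,D^{1-\eta}.\qquad∎
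$$

### 5.3 Alphabets of constant size

With a fixed alphabet, a vertex cannot hold many registers. We instead test one constraint at a time.

*Proof of Theorem 2.5.* Take $m:=256$ and $q_0:=|\mathcal C|^3$. Use the breadth-first tree of a ball $B(v,r)$ with $N=Dr$ vertices, and put $\rho:=2r$. Let $k=m^h$ be the largest power of $m$ with $k^3\rho\le N$. We may assume that $D$ is large enough for $h\ge1$.

Put $W:=\lfloor N/K\rfloor\ge N/(4k)$. Assign to each of the $K$ variables a *group* of $W$ vertices that are consecutive in preorder, with different groups disjoint. If a vertex of a group has its parent outside the group, then that parent is an ancestor of the group's first vertex. The label of each vertex encodes a *memory* in $\mathcal C$ and a *message* in $\mathcal C^2$.

**Testing a constraint.** Consider a constraint on variables $a_I$ and $a_J$, where $I=J$ for the root constraint. Let $Q$ be the union of the paths from $v$ to the first vertices of the two groups. The *test* of this constraint is the following request.

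- Messages agree along the edges of $Q$, and the message at $v$ satisfies the constraint.
- Each vertex in the group of $I$ has the same memory as its parent, if the parent is in that group. Otherwise its memory equals the first component of its parent's message. If $v$ is in the group, it uses its own message.
- The same holds for the group of $J$, with the second component.

Every term reads one vertex or one edge of $G$. In a satisfying labeling, the memory is constant on each of the two groups, and these two values satisfy the constraint.

A *sweep* tests all $K$ constraints of a system in turn. We present each system as a *block* of $k$ sweeps.

**Offline cost.** Keep the solutions from Lemma 5.1 in memory, at a cost of at most $2kW$ per phase. A phase has at most $b^hkK\le2k^3$ tests, and each requires changing at most $2\rho$ messages. The total is at most
$$
2kW+4k^3\rho\le2kW+4N\le18kW.
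$$

**Online cost.** Define the *record* of a variable to be the memory of its group at the most recent test involving it. Initialize the records arbitrarily. Except at its first test, a record can change only if all $W$ vertices of the group have been relabeled since the previous test. So, up to an additive constant, the movement cost is at least $W$ times the number of record changes.

Call a sweep *quiet* if it changes no record. During a quiet sweep, the records solve the current system. A block with no quiet sweep contains at least $k\ge b^h$ changes.

Consider the block of a hard step and the block before it, and condition on everything up to the end of the earlier block. If the earlier block has a quiet sweep, apply Lemma 5.2 to the records during that sweep. With probability at least $3/4$, the later block then either has no quiet sweep or reaches records that differ in at least $b^h$ places. So in all cases, the two blocks contain at least $b^h$ changes with probability at least $3/4$.

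Each block belongs to at most two such pairs. The expected cost per phase is therefore at least
$$
\frac12\cdot\frac{b^h}{2}\cdot\frac34\cdot b^hW=\frac{3k^2W}{16\cdot4^h}.
$$
The competitive ratio is at least $k/(96\cdot4^h)=k^{3/4}/96$. Since $k\ge(D/2)^{1/3}/256$, this is $\Omega(D^{1/4})$. ∎
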